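\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\nr}[1]{\lVert #1\rVert_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Surrogates of cross-partial derivatives:\\ a short proof by zero biasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Lamboni (2024) approximates every cross-partial derivative of a smooth function by a combination of $L$ weighted means of its values at random points. This paper gives a short proof. By the zero-bias identity, each weighted mean is exactly a multiple of an average of the wanted derivative. What remains is to extrapolate an even polynomial of one variable to zero. The proof covers unequal bandwidths and gives explicit coefficients with the best order that the nodes allow. Its error formula also yields the dimension-free bias bounds and, with the usual variance estimate, the mean squared error of order $N^{-1}$.
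\end{abstract}

\section{Introduction}

Cross-partial derivatives measure interactions between the inputs of a model, and they enter derivative-based ANOVA and the screening of inputs. Often only values of the model $f$ are available. The main theorem of Lamboni \cite[Theorem 1]{lam} recovers the derivative with respect to any set $u$ of inputs from values of $f$ at the points $\x+\beta_\ell\h\V$, $\ell=1,\dots,L$. Here $\V$ is a random vector and $\h$ is a vector of bandwidths. The estimators and emulators of \cite{lam} are built on this theorem.

The proof in \cite{lam}, the only one we know, expands $f$ over multi-indices, finds the multi-indices that survive the weighted expectation, and reindexes the sum. The coefficients come from generalized Vandermonde systems, and two further expansions give the bias bounds. The Taylor remainder of $f$ also has to be divided by $\prod_{k\in u}h_k$, so an additional argument is needed when the bandwidths are not comparable. Recent analyses of related estimators with a single bandwidth also start by expanding $f$ (see \cite{far} for gradients, \cite{pac} for Hessians and \cite{fan} for higher derivatives of analytic functions).

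For particular perturbations, the mean of a derivative estimator is known to be exactly a smoothed derivative. Instances are the uniform law on a sphere \cite{fkm}, the Gaussian law \cite{ns,zhu} and, one coordinate at a time, random signs \cite{ht}. The zero-bias transformation of Goldstein and Reinert \cite{gr} supplies such an identity for any centered variable of finite variance. We combine it with Richardson extrapolation, already used in \cite{lam}, and with polynomial reproduction as in kernel methods \cite{pt}. None of these tools is new. The contribution is the resulting proof, which
\begin{itemize}
\item needs no classification of multi-indices and no Vandermonde system;
\item removes the factor $\prod_{k\in u}h_k^{-1}$ before any approximation is made;
\item replaces the three expansions of \cite[Appendices A--C]{lam} by one error formula.
\end{itemize}

Section \ref{sec:pre} fixes the setting. Section \ref{sec:exp} states the theorem, whose proof consists of Lemma \ref{lem} and Appendix \ref{app:main}. Sections \ref{sec:bias} and \ref{sec:conv} derive the biases and the mean squared errors, and Section \ref{sec:con} concludes.

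\section{Preliminary}\label{sec:pre}

For $v\subseteq\{1,\dots,d\}$, put $\D^vf:=\big(\prod_{k\in v}\partial/\partial x_k\big)f$; this is written $\D^{|v|}f$ in \cite{lam}. Products and powers of vectors are taken coordinatewise. Given $\alpha\ge1$, let $T_\x$ be the Taylor polynomial of $f:\R^d\to\R$ at $\x$, with the terms of degree at most $\alpha-1$. As in \cite{lam}, $f\in\Hc_\alpha$ means that
\begin{equation}\label{eq:H}
|f(\y)-T_\x(\y)|\le M_\alpha\nr{\y-\x}^\alpha\qquad\text{for all }\x,\y\in\R^d .
\end{equation}
It is classical that such an inequality may be differentiated. We recall the argument for completeness.

\begin{lemma}\label{lem}
If $f\in\Hc_\alpha$ and $|v|\le\alpha-1$, then, with $c_\alpha$ depending on $\alpha$ only,
\[
|\D^vf(\y)-\D^vT_\x(\y)|\le c_\alpha M_\alpha\nr{\y-\x}^{\alpha-|v|}.
\]
\end{lemma}
\begin{proof}
We may assume $\rho:=\nr{\y-\x}>0$. By \eqref{eq:H}, the polynomial $\z\mapsto(T_\y-T_\x)(\y+\rho\z)$ is bounded by $(1+2^\alpha)M_\alpha\rho^\alpha$ on the unit ball of the coordinate subspace $\R^v$. Its coefficient of $\prod_{k\in v}z_k$ is $\rho^{|v|}\big(\D^vf(\y)-\D^vT_\x(\y)\big)$. The claim follows because all norms are equivalent on the polynomials of degree at most $\alpha-1$ in $|v|$ variables.
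\end{proof}

In particular, $\D^vf$ is continuous and grows at most polynomially. If $|v|\le\alpha-2$ and $k\notin v$, it has the ordinary partial derivative $\D^{v\cup\{k\}}f$ with respect to $x_k$.

\section{Surrogates of cross-partial derivatives}

\subsection{Expressions of cross-partial derivatives}\label{sec:exp}

Fix $\x\in\R^d$ and a non-empty $u\subseteq\{1,\dots,d\}$, and put $m:=|u|$. Let $\V=(V_1,\dots,V_d)$ have independent coordinates with variance $\sigma^2>0$, finite moments of all orders and vanishing odd moments. Let $\h\in(0,\infty)^d$. Let the nodes $\beta_1,\dots,\beta_L$ be distinct reals with $\beta_{\max}:=\max_\ell|\beta_\ell|>0$. This only rules out the case $L=1$, $\beta_1=0$, which \cite[Remark 1]{lam} rules out too. We keep the following assumption of \cite{lam}, whose only role here is to keep $\h$ bounded.

\medskip
\noindent Assumption (A2): $\beta_{\max}h_k\sigma\le1/2$ for $k=1,\dots,d$.
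\medskip

Given coefficients $C_1,\dots,C_L$, the surrogate of $\D^uf(\x)$ is
\[
S:=\sum_{\ell=1}^LC_\ell\,\E\Big[f(\x+\beta_\ell\h\V)\prod_{k\in u}\frac{V_k}{h_k\sigma^2}\Big].
\]
For an integer $p\ge1$, we say that the coefficients have \emph{order $p$} if
\begin{equation}\label{eq:C}
\sum_{\ell=1}^LC_\ell\beta_\ell^{m}\,\pi(\beta_\ell)=\pi(0)\qquad\text{for every even polynomial $\pi$ of degree less than $p$.}
\end{equation}
Equivalently, $\sum_\ell C_\ell\beta_\ell^{m+r}=\delta_{0,r}$ for all even $r$ with $0\le r<p$. Finally, let $K\in\{1,\dots,L\}$ be the number of distinct non-zero values among $\beta_1^2,\dots,\beta_L^2$, and let $I$ contain one index $\ell$ for each of these values.

\begin{theorem}\label{thm:main}
Let $f\in\Hc_\alpha$ and assume (A2).
\begin{enumerate}
\item[(i)] If the coefficients have order $p$ and $\alpha\ge m+p$, then $\D^uf(\x)=S+\Oc(\nr\h^{p})$.
\item[(ii)] The coefficients
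\begin{equation}\label{eq:lag}
C_\ell=\beta_\ell^{-m}\prod_{j\in I\setminus\{\ell\}}\frac{\beta_j^2}{\beta_j^2-\beta_\ell^2}\quad(\ell\in I),\qquad C_\ell=0\quad(\ell\notin I)
\end{equation}
have order $2K$. Hence, if $\alpha\ge m+2L$, or merely $\alpha\ge m+2K$, they give
\[
\D^uf(\x)=\sum_{\ell=1}^LC_\ell\,\E\Big[f(\x+\beta_\ell\h\V)\prod_{k\in u}\frac{V_k}{h_k\sigma^2}\Big]+\Oc\big(\nr\h^{2K}\big).
\]
\end{enumerate}
The implied constants do not depend on $\h$, whatever the ratios $h_j/h_k$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (ii) is \cite[Theorem 1]{lam}, with the unspecified exponent $\alpha_{|u|}\in\{1,\dots,L\}$ of that statement taken to be $K$. The error is $\Oc(\nr\h^{2L})$ whenever the $|\beta_\ell|$ are distinct and non-zero. Part (i) covers the other systems of constraints in \cite[Section 3.1]{lam}, since each contains \eqref{eq:C} for the order claimed there.

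\begin{rem}\label{rem:sharp}
No coefficients that are independent of $f$ and $\h$ improve the exponent $2K$ in general (see Appendix \ref{app:rem}). For instance, $L$ nodes that come in opposite pairs give the order $L$, and not $2L$.
\end{rem}

\subsection{Upper-bounds of biases}\label{sec:bias}

Put $\Gamma_r:=\sum_\ell|C_\ell|\,|\beta_\ell|^r$ and
\[
\kappa:=\max_{1\le j\le d}\Big(\E\Big[|V_j/\sigma|^{2\alpha}\prod_{k\in u}\frac{V_k^2}{\sigma^2}\Big]\Big)^{1/(2\alpha)},\qquad \tau:=\kappa\sigma\nr\h .
\]
By independence, each expectation here is an absolute moment of the single variable $V_j/\sigma$, of order $2\alpha$ or $2\alpha+2$. For a common law of the $V_j$, the constant $\kappa$ is therefore bounded independently of $d$. If $V_j\sim\mathcal U(-\xi,\xi)$ for all $j$, then $\tau\le\xi\nr\h$.

\begin{corollary}\label{cor:bias}
If the coefficients have order $p$ and $f\in\Hc_\alpha$ with $\alpha=m+p$, then
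\[
|S-\D^uf(\x)|\le c_\alpha M_\alpha\Gamma_\alpha\,\tau^p .
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:mse}.
\end{proof}

The cases $p=2L$ and $p=1$ give Corollaries 1 and 2 of \cite{lam}; Remark \ref{rem:const} compares the constants. With $h_k=h$ for all $k$ and $\sigma=d^{-1/2}$, we have $\tau=\kappa h$ and the bound is dimension-free.

\subsection{Convergence analysis}\label{sec:conv}

Given independent copies $\V_1,\dots,\V_N$ of $\V$, the estimator of \cite{lam} is
\[
\widehat S:=\frac1N\sum_{i=1}^N\sum_{\ell=1}^LC_\ell\,f(\x+\beta_\ell\h\V_i)\prod_{k\in u}\frac{V_{i,k}}{h_k\sigma^2}.
\]
Fix $n\in\{1,\dots,m\}$, which is $r^*+1$ in \cite{lam}, and let $f\in\Hc_\alpha$ with $\alpha\ge m+1$. Let $P(\z)$ be the part of $T_\x(\x+\z)$ of degree less than $n$. By \eqref{eq:H}, there is a constant $A=A(f,\x)$ such that
\begin{equation}\label{eq:A}
|f(\x+\z)-P(\z)|\le A\big(\nr\z^n+\nr\z^\alpha\big)\qquad\text{for all }\z\in\R^d.
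\end{equation}
Put $B:=A\big(1+(\beta_{\max}\tau)^{\alpha-n}\big)$. Under (A2), $B$ is bounded uniformly in $\h$.

\begin{theorem}\label{thm:mse}
In the setting of Corollary \ref{cor:bias}, assume also that $\sum_\ell C_\ell\beta_\ell^r=0$ for $r=0,\dots,n-1$. Then
\[
\E\Big[\big(\widehat S-\D^uf(\x)\big)^2\Big]\le c_\alpha^2M_\alpha^2\Gamma_\alpha^2\,\tau^{2p}+\frac{B^2\,\Gamma_n^2\,\tau^{2n}}{N\sigma^{2m}\prod_{k\in u}h_k^2}.
\]
If moreover $f\in\Hc_n$, then $B$ may be replaced by $M_n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:mse}.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $f\in\Hc_{m+1}$, $L=m+1$ and $C_\ell=\prod_{j\ne\ell}(\beta_\ell-\beta_j)^{-1}$. If $h_k=h$ for all $k$ and $\sigma h\sqrt d=\Oc(N^{-1/2})$, then
\[
\E\Big[\big(\widehat S-\D^uf(\x)\big)^2\Big]=\Oc\big(N^{-1}d^{\,m}\big).
\]
The implied constant depends on $f$ and $d$ only through $M_{m+1}$, $A$ and $\kappa$.
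\end{corollary}
\begin{proof}
The coefficient of $t^m$ in Lagrange's formula for $t^r$ gives $\sum_\ell C_\ell\beta_\ell^r=\delta_{m,r}$ for $0\le r\le m$. So Theorem \ref{thm:mse} applies with $p=1$ and $n=m$. Here $\tau^2=\kappa^2\sigma^2h^2d=\Oc(N^{-1})$, so $B$ is bounded, and the second term equals $B^2\Gamma_m^2\kappa^{2m}d^m/N$.
\end{proof}

This contains \cite[Corollary 4]{lam}, where $\sigma\propto1/d$ and $h\propto N^{-\gamma/2}$ with $1<\gamma<2$.

\begin{rem}\label{rem:const}
The bounds in \cite{lam} involve unspecified constants $M$ and the quantities
\[
K_1:=\inf_{\mathbf R}\E\Big[\nr{\mathbf R}\prod_{k\in u}R_k^2\Big],\qquad
K_{2,r}:=\inf_{\mathbf R}\E\Big[\nr{\mathbf R^2}^r\prod_{k\in u}R_k^2\Big],
\]
together with $K_{1,L}:=K_{2,L}\Gamma_{m+2L}$. The infima run over random vectors with independent, centered coordinates of variance one. Appendix \ref{app:rem} shows that
\begin{equation}\label{eq:K}
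K_1\ge1,\qquad \nr\h^{2r}\le K_{2,r}\nr{\h^2}^r\quad(r\ge1).
\end{equation}
Also $\nr\h\le\lVert\h\rVert_1$, and $\sigma^2=\xi^2/3$ for the uniform law. Thus Corollary \ref{cor:bias} and Theorem \ref{thm:mse} imply Corollaries 1 and 2, Theorem 2 and the two inequalities of Theorem 3 in \cite{lam}, with $c_\alpha$ and powers of $\kappa$ absorbed into the constants $M$. When $f\notin\Hc_n$, the constant $M_{r^*+1}$ of \cite{lam} must be read as a local constant such as $B$. This case does occur, for instance for $f(\x)=x_1^{m+1}$.
\end{rem}

\section{Conclusion}\label{sec:con}

The surrogate of \cite{lam} is a Richardson extrapolation of local averages of $\D^uf$. Once this is written as an identity, the order of approximation and the bias bounds follow from a single Taylor remainder, that of $\D^uf$. The identity uses only independence, centering and integrability. The higher odd moments matter only in the extrapolation, where their vanishing doubles the order.

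\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Each weighted mean is an average of $\D^uf$.}
For $k\in u$, let $\widetilde V_k$ have the law $\sigma^{-2}s^2\,\mathbb P(V_k\in ds)$, let $U_k$ be uniform on $[0,1]$, and put $W_k:=U_k\widetilde V_k$. For $k\notin u$, let $W_k=\widetilde V_k$ be a copy of $V_k$. Take all the $U_k$, $\widetilde V_k$ and $V_k$ independent. If $\psi\in C^1(\R)$ has a derivative of polynomial growth and $k\in u$, then $\E V_k=0$ gives
\[
\E[V_k\psi(V_k)]=\E\big[V_k\big(\psi(V_k)-\psi(0)\big)\big]=\E\big[V_k^2\,\psi'(U_kV_k)\big]=\sigma^2\,\E[\psi'(W_k)].
\]
This is the zero-bias identity \cite{gr}, with a standard construction of $W_k$ (see \cite{gau}). Apply it to each coordinate $k\in u$ in turn, with the other coordinates held fixed. Independence and Fubini's theorem allow this, since Lemma \ref{lem} gives the required differentiability and polynomial growth. We obtain, for every real $t$,
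\begin{equation}\label{eq:id}
\E\Big[f(\x+t\h\V)\prod_{k\in u}\frac{V_k}{h_k\sigma^2}\Big]=t^m\,\E\big[\D^uf(\x+t\h\W)\big].
\end{equation}

\emph{Proof of (i).}
Write $\D^uf(\x+\z)=Q(\z)+R(\z)$, where $Q(\z)$ is the part of $\D^uT_\x(\x+\z)$ of degree less than $p$. The $W_k$ are independent and their odd moments vanish, because $\E W_k^j=\E V_k^{j+2}/((j+1)\sigma^2)$ for $k\in u$. Hence $\pi(t):=\E[Q(t\h\W)]$ is an even polynomial of degree less than $p$, with $\pi(0)=\D^uf(\x)$. By \eqref{eq:id} and \eqref{eq:C},
\begin{equation}\label{eq:err}
S-\D^uf(\x)=\sum_{\ell=1}^LC_\ell\beta_\ell^m\,\E\big[R(\beta_\ell\h\W)\big].
\end{equation}
By Lemma \ref{lem}, $|R(\z)|$ is at most a constant times $\nr\z^p+\nr\z^{\alpha-m}$ on all of $\R^d$. Now $\nr{\h\W}\le\nr\h\nr\W$, all moments of $\W$ are finite, $\h$ is bounded and $\alpha-m\ge p$. So \eqref{eq:err} is $\Oc(\nr\h^p)$.

\medskip
\emph{Proof of (ii).}
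An even polynomial of degree less than $2K$ is a polynomial in $t^2$ of degree less than $K$. For the coefficients \eqref{eq:lag}, condition \eqref{eq:C} is therefore Lagrange's interpolation formula at the $K$ points $\beta_\ell^2$, $\ell\in I$, evaluated at $0$. \qed

\section{Proofs of Corollary \ref{cor:bias} and Theorem \ref{thm:mse}}\label{app:mse}

The law of $\widetilde\V$ has density $\prod_{k\in u}V_k^2/\sigma^2$ with respect to that of $\V$, so $\E|\widetilde V_j|^{2\alpha}\le(\kappa\sigma)^{2\alpha}$ for all $j$. By Minkowski's inequality, the $L^\alpha$ norm of $\sum_jh_j^2\widetilde V_j^2$ is at most $\tau^2$. Hence
\begin{equation}\label{eq:mom}
\E\nr{\h\W}^s\le\E\nr{\h\widetilde\V}^s\le\tau^s\qquad(0<s\le2\alpha).
\end{equation}
When $\alpha=m+p$, Lemma \ref{lem} reads $|R(\z)|\le c_\alpha M_\alpha\nr\z^p$. Inserting this and \eqref{eq:mom} into \eqref{eq:err} proves Corollary \ref{cor:bias}.

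For the variance, we subtract a Taylor polynomial as in \cite[Appendix D]{lam}. The additional constraints give $\sum_\ell C_\ell P(\beta_\ell\z)=0$, so
\[
Y(\z):=\sum_\ell C_\ell f(\x+\beta_\ell\z)=\sum_\ell C_\ell\big[f(\x+\beta_\ell\z)-P(\beta_\ell\z)\big].
\]
By \eqref{eq:A} and \eqref{eq:mom}, the $L^2$ norm of $Y(\h\widetilde\V)$ is at most $A(\Gamma_n\tau^n+\Gamma_\alpha\tau^\alpha)\le B\Gamma_n\tau^n$. If $f\in\Hc_n$, it is at most $M_n\Gamma_n\tau^n$ in the same way. Finally,
\[
N\operatorname{Var}(\widehat S)\le\E\Big[Y(\h\V)^2\prod_{k\in u}\frac{V_k^2}{h_k^2\sigma^4}\Big]=\frac{\E\big[Y(\h\widetilde\V)^2\big]}{\sigma^{2m}\prod_{k\in u}h_k^2}.
\]
Since $\E\widehat S=S$, adding the squared bias proves Theorem \ref{thm:mse}. \qed

\section{On Remarks \ref{rem:sharp} and \ref{rem:const}}\label{app:rem}

For Remark \ref{rem:sharp}, take $\x=\mathbf 0$, $i\in u$ and $f_j(\z):=z_i^{2j}\prod_{k\in u}z_k$ for $j=0,\dots,K$. These polynomials belong to $\Hc_{m+2L}$, and
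\[
\D^uf_j(\mathbf 0)=\delta_{0,j},\qquad S=h_i^{2j}\,\sigma^{-2}\,\E\big[V_i^{2j+2}\big]\sum_\ell C_\ell\beta_\ell^{m+2j}.
\]
An error $o(\nr\h^{2K})$ for all of them, as $\h\to\mathbf 0$ with equal coordinates, would force the coefficients to have order $2K+1$. But \eqref{eq:C} fails for $\pi(t)=\prod_{\ell\in I}(t^2-\beta_\ell^2)$: its left side is zero, whereas $\pi(0)\ne0$.

For \eqref{eq:K}, put $\omega:=\prod_{k\in u}R_k^2$. Then $\E[\omega\nr{\mathbf R}]\ge\E|R_i|^3\ge1$ for $i\in u$, so $K_1\ge1$. Moreover $\E\omega=1$, $\E[\omega R_j^2]\ge1$ for every $j$, and $\nr{\mathbf R^2}\ge d^{-1/2}\sum_jR_j^2$. Jensen's inequality for the probability $\omega\,d\mathbb P$ gives $K_{2,r}\ge d^{r/2}$. It remains to use $\nr\h^2\le d^{1/2}\nr{\h^2}$.

\end{document}
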